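# On the number of cuts: the random three-index assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The clique inequalities of the axial three-index assignment polytope can be separated very fast. We ask how many of them a cutting plane algorithm actually adds. Suppose that the $n^3$ costs are independent and uniformly distributed on an interval starting at zero, and that violated inequalities are selected by looking only at the LP solutions found so far. We prove that the expected number of cuts, summed over all iterations, is bounded by a constant independent of $n$. This is tight: the probability that the first LP solution violates a clique inequality stays bounded away from 0 and from 1. If cliques of type I are separated first, a clique of type II is added with probability at most $n^{-2+o(1)}$. Finally, with high probability the algorithm ends with a fractional solution, having closed at most a fraction $n^{-1+o(1)}$ of the integrality gap.

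## 1 Motivation

The effort that a cutting plane algorithm spends on separation depends on the price of one call to the separation routine, and on the number of calls. For the axial three-index assignment problem and its two types of clique inequalities, the price is well understood. Improving on Balas and Saltzman [3] and Balas and Qi [2], Dokka, Mourtos and Spieksma [6] separate these inequalities in $O(T)$ steps, where $T$ is the size of the support of the given vector.

Their experiments also say something about the number of calls. Table 1 summarizes their runs on five instances with costs drawn uniformly from $\{0,\dots,9999\}$. All five runs end with a fractional solution.

| $n$ | 25 | 40 | 54 | 66 | 80 |
|---|---|---|---|---|---|
| cuts of type I | 5 | 6 | 6 | 8 | 6 |
| cuts of type II | 0 | 2 | 0 | 0 | 0 |
| increase of the LP bound | 0.74% | 0.86% | 0.28% | 0.42% | 0.21% |

**Table 1** Totals over all iterations for the instances *uniform10k*, compiled from Table 3 of the report [6]

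It is remarked in [6] that cuts of type II seldom occur and that the bound moves little. The table shows more: while the number of variables increases thirtyfold, the number of cuts does not grow. Our question is whether this persists. Does the algorithm add only a bounded number of cuts on a random instance, however large the instance is?

We answer this for independent, continuous uniform costs, and for every rule that selects violated clique inequalities on the basis of the LP solutions alone. The expected total number of cuts is $O(1)$ (Theorem 1). It is $\Theta(1)$ if the algorithm continues until no clique inequality is violated (Theorem 2). Theorems 3 and 4 account for the other two rows of the table.

Section 2 discusses earlier work, Section 3 sketches the argument, and Section 4 sets up the model. We count the cuts in Section 5 and measure their effect in Section 6.

## 2 An overview of related work on random instances

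Throughout, costs are scaled to be uniform on $[0,n^2]$, and *whp* means with probability tending to 1 as $n\to\infty$.

### 2.1 Random assignment problems

The integer optimum has order $n$, see Frankston et al. [9]. Martin et al. [11] derive the asymptotic lower bound $2.718n$ by a first moment calculation, and study the limit by non-rigorous methods. For the LP relaxation we will use the following result of Dyer, Frieze and McDiarmid [7].

**Fact 1** *Let the entries of $c$ be independent and uniform on $[0,1]$. If $\hat x$ is a fixed solution of $Ax=b$, $x\ge0$, a system with $m$ equations, then $\mathbb E\min\{c^Tx: Ax=b,\ x\ge0\}\le m\max_j\hat x_j$.*

This bounds the expected LP value by $3n$, which is too large to separate it from $2.718n$. In Section 6 we therefore raise the lower bound above $3n$.

For the two-index problem, Frieze and Sorkin [10] use the expansion of the graph of cheap edges to bound the dual variables. Lemma 3 is in that spirit, but it does not use alternating paths.

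### 2.2 Cutting planes

Several papers show that a family of cuts is weak on random instances. Pegden and Sevekari [12] do so for combs of bounded size in the Euclidean TSP, and Dey et al. [5] for sparse cuts in packing problems. That local inequalities are powerless in the absence of short cycles is the idea behind Arora et al. [1], and we borrow it in Lemma 9.

These results concern the strength of a fixed relaxation. We are not aware of an earlier probabilistic bound on the number of cuts generated for the three-index problem.

## 3 The idea

A violated clique inequality contains a *triangle* of three triples with positive value. There are about $n^6$ triangles, and a triple costs at most $t$ with probability $t/n^2$. So about $t^3$ triangles consist of triples of cost at most $t$. If the LP solutions used only triples of bounded cost, we would be done.

They do not, since whp some index has no triple cheaper than $\frac12\ln n$. Moreover, each cut changes the solution and may bring new triangles into the support, so the process might sustain itself.

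We use duality to control this. A triple of cost $t$ can enter the support only if one of its indices has a dual value of order $t$. We show that in every LP that is solved, only a fraction $O(t^{-12})$ of the indices have such a value. Over $R$ iterations the fraction is $O(Rt^{-12})$. This yields, for the number $Z$ of triangles that ever appear,
$$\mathbb E Z=O\big(\sqrt{\mathbb E R}\big).$$
On the other hand, every cut needs a triangle, which gives $R\le 2Z+1$. Together, the two inequalities bound both quantities.

## 4 The 3-index assignment polytope with random costs

Let $I,J,K$ be disjoint $n$-sets, called *classes*. Let $U=I\cup J\cup K$ be the set of *indices* and $V=I\times J\times K$ the set of *triples*, which we also view as subsets of $U$. An *assignment* is a set of $n$ disjoint triples. Every set of disjoint triples extends to an assignment. The convex hull of the assignments is $P_I^n$, and its relaxation is
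$$P^n=\Big\{x\in\mathbb R^V: x\ge0,\ \sum_{e\ni v}x_e=1\ \text{ for all } v\in U\Big\}.$$
We write $\mathit{sup}(x)=\{e:x_e>0\}$ and $x(Q)=\sum_{e\in Q}x_e$. The costs $w_e$, $e\in V$, are independent and uniform on $[0,n^2]$.

For disjoint triples $o=(i,j,k)$ and $o'=(i',j',k')$, the *triangle* $\Delta(o,o')$ is the set $\{(i',j,k),(i,j',k),(i,j,k')\}$. There are $n^3(n-1)^3$ triangles.

**Definition 1** A *clique of type I* is a set $\{e\in V:|e\cap o|\ge2\}$ with $o\in V$. A *clique of type II* is a set $\Delta(o,o')\cup\{o'\}$. The *clique inequality* of a clique $Q$ is $x(Q)\le1$.

Any two triples of a clique intersect. Any three triples of a clique of type II form a triangle, for which the fourth plays the role of $o'$.

**Lemma 1** *Let $x\in P^n$.*

*(a) Every triangle lies in exactly one clique of each type.*

*(b) If $x(Q)>1$ for a clique $Q$, then $Q\cap \mathit{sup}(x)$ contains a triangle.*

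*(c) If $x(Q)>1$ for a clique $Q$ of type II, and $x$ violates no clique inequality of type I, then $Q\subseteq \mathit{sup}(x)$.*

*Proof* The only triple that shares two indices with each member of $\Delta(o,o')$ is $o$. Together with the observation above, this gives (a).

If $x(Q)>1$, then the triples of $Q\cap \mathit{sup}(x)$ have no common index. For type I with centre $(i,j,k)$, there is thus one avoiding $i$, one avoiding $j$ and one avoiding $k$, and these form a triangle. For type II there must be at least three such triples. If there are exactly three, then by (a) a clique inequality of type I is violated too. This proves (b) and (c). $\square$

We study the following algorithm.

**Algorithm 1** Clique cutting plane algorithm

0. Let $\mathcal Q:=\emptyset$.
1. Find $x$ minimizing $w^Tx$ over $\{x\in P^n: x(Q)\le1\text{ for all }Q\in\mathcal Q\}$.
2. Select a set of cliques whose inequalities are violated by $x$. If the set is empty, stop. Otherwise add it to $\mathcal Q$ and go to Step 1.

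The selection is made by a *rule*: any deterministic function of the sequence of solutions found so far. A rule has no other access to the costs. It is *complete* if it selects at least one clique whenever one is violated. It *prefers type I* if it selects cliques of type II only when no clique inequality of type I is violated. The rule used in [6] has both properties.

Let $N$ be the total number of cuts added and $R\le N+1$ the number of LPs solved. For given $n$ only finitely many polytopes can occur in Step 1. Almost surely each has a unique optimum, and we assume this from now on.

For $y\in\mathbb R^U$ write $y(e)=\sum_{v\in e}y_v$. The dual of the LP in Step 1 is
$$\max\Big\{\sum_{v}y_v-\sum_{Q\in\mathcal Q}\lambda_Q:\ \lambda\ge0,\ \ y(e)-\sum_{Q\ni e}\lambda_Q\le w_e\text{ for all }e\in V\Big\}.\tag{1}$$
A *shift* adds to $y$ one constant on each class, the three constants summing to zero. It changes neither the numbers $y(e)$ nor $\sum_v y_v$. We call $y$ *normalized* if its $\lceil n/3\rceil$-th largest value is the same on all three classes. This can always be achieved by a shift. For each LP we fix a normalized optimal dual solution, as a measurable function of $w$.

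## 5 Counting clique inequalities of type I and type II

We bound the dual solutions in Subsection 5.1 and the number of cuts in Subsection 5.2. Subsections 5.3 and 5.4 treat the two types separately. The inequalities of Chernoff, Harris and Efron–Stein can be found in [4].

### 5.1 The dual solutions

Fix an integer $g\ge3$ and a real $\gamma$ with $0<\gamma\le 1/(2g)$. Put $\Lambda=n^\gamma$ and $q=2/\gamma$. We assume that $n$ is large in terms of $g$ and $\gamma$. The letter $C$ denotes constants that depend only on $g$ and $\gamma$ and may change from line to line.

The *incidence graph* of a set of triples joins each triple to its three indices. A *cycle of length $\ell$* in a set of triples is a cycle of this graph that passes through $\ell\ge2$ triples. Define

- $H_t=\{e\in V:w_e\le t\}$,
- $X$, the set of triples that lie on a cycle of length at most $g$ in $H_\Lambda$.

**Definition 2** The cost vector $w$ is *good* if the following two conditions hold, and *bad* otherwise.

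(G1) Every index lies in at most $22g$ triples of $X$.

(G2) Let $t\le\Lambda$ be a positive integer and $A$ a nonempty subset of one class. Let $M$ be a subset of the union of the other two classes that omits at least $n/3$ indices of each. Put $u=|A|+|M|$. If $t|A|\ge1000\,u\ln(9n/u)$, then more than $t|A|/18$ triples of $H_t$ meet $A$ and avoid $M$.

**Lemma 2** *The cost vector is bad with probability $O(n^{-10})$.*

*Proof* Suppose (G1) fails at $v$. Choose successively 22 cycles of length at most $g$ in $H_\Lambda$, each through a triple that contains $v$ and lies on none of the earlier cycles. Together they have $s\le22g$ triples, covering $u$ indices, say. The incidence graph of these triples is connected, has $s+u$ nodes and $3s$ edges, and contains 22 independent cycles. Hence $3s-(s+u)+1\ge22$, that is, $u\le2s-21$. For each $s$, the expected number of such sets of triples in $H_\Lambda$ is
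$$O\big(n^{2s-21}(\Lambda/n^2)^s\big)=O(n^{-21}\Lambda^{22g})=O(n^{-10}).$$

For (G2), fix $t,A,M$ satisfying its hypotheses. The number of triples in question is binomial with mean at least $t|A|/9$. By Chernoff's inequality it is at most $t|A|/18$ with probability at most $\exp(-t|A|/72)\le(9n/u)^{-13u}$. For given $u$ there are at most $3\binom{3n}{u}\le3(9n/u)^u$ pairs $(A,M)$. Since $(9n/u)^u\ge9n$ for $1\le u\le3n$, the total failure probability is at most $\Lambda\cdot3n\cdot3(9n)^{-12}=O(n^{-10})$. $\square$

The next lemma is deterministic, so it applies to all iterations at once.

**Lemma 3** *Let $w$ be good, $x\in P^n$, and $y\in\mathbb R^U$ normalized. Suppose that $y(e)\ge0$ for $e\in \mathit{sup}(x)$ and that $y(e)\le w_e$ for $e\in H_\Lambda\setminus X$. Then*
$$|\{v:|y_v|\ge t\}|\le Cnt^{-q}\quad\text{for all }t>0.\tag{2}$$
*In particular, $|y(e)|<\Lambda$ for every triple $e$.*

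*Proof* Let $\mu$ be the common $\lceil n/3\rceil$-th largest value of $y$ on the classes. Fewer than $n$ indices have $y_v>\mu$, while $x(V)=n$. So some triple of $\mathit{sup}(x)$ avoids all these indices, and therefore $\mu\ge0$. Thus each class has at least $n/3$ indices with $y_v\ge0$.

For $t>0$ let $A_t=\{v:y_v\ge t\}$ and $M_t=\{v:y_v\le-t\}$. A triple of $\mathit{sup}(x)$ that meets $M_{2t}$ contains an index of $A_t$, and so at most two indices of $M_{2t}$. Hence
$$|M_{2t}|=\sum_ex_e|e\cap M_{2t}|\le2\sum_ex_e|e\cap A_t|=2|A_t|.\tag{3}$$

Let $t$ be an integer with $396g\le t\le\Lambda$, and suppose $A_{6t}\ne\emptyset$. Let $A$ be a largest intersection of $A_{6t}$ with a class, and let $M$ be the part of $M_{2t}$ in the other two classes. By the first paragraph, $M$ omits at least $n/3$ indices of each. A triple $e$ that meets $A$ and avoids $M$ has $y(e)>6t-4t>t$. If it lies in $H_t$, then $y(e)>w_e$, so it lies in $X$. By (G1), at most $22g|A|\le t|A|/18$ triples of $H_t$ are of this kind. So (G2) gives
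$$t|A_{6t}|/3\le t|A|<1000\,u\ln(9n/u),\qquad u=|A|+|M|.$$
We have $\ln(9n/u)\le q(9n/u)^{1/q}$, and $u\le3|A_t|$ by (3). With $p(t)=|A_t|/n$ we obtain, for a constant $C_1$,
$$p(6t)\le C_1\,p(t)^{1-1/q}/t.\tag{4}$$
This also holds if $A_{6t}=\emptyset$.

Choose a constant $\beta\ge3(2376g)^q$ with $\beta^{1/q}\ge6^qC_1$. We claim that $p(t)\le\beta t^{-q}$ for $t=1,6,6^2,\dots$. For $t\le2376g$ this follows from $p(t)\le3$. For the further powers up to $6\Lambda$ it follows by induction, since (4) gives
$$p(6t)\le C_1\beta^{1-1/q}t^{-q}\le\beta(6t)^{-q}.$$
For the power $t$ in $(\Lambda,6\Lambda]$ we get $|A_t|\le\beta n\Lambda^{-q}=\beta/n<1$. So $A_t$ is empty from there on, and the claim holds.

Monotonicity of $p$ and (3) now give (2). The last assertion follows from (2) with $t=\Lambda/3$. $\square$

**Lemma 4** *Let $w$ be good. In every iteration of Algorithm 1, the dual solution satisfies the conclusions of Lemma 3, and $\mathit{sup}(x)\subseteq H_\Lambda$.*

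*Proof* We use induction on the iteration. By the induction hypothesis and Lemma 1(b), each $Q\in\mathcal Q$ contains a triangle $\Delta\subseteq H_\Lambda$.

We first check that $Q\cap H_\Lambda\subseteq X$. The triples of $\Delta$ lie on a cycle of length 3. Any other $f\in Q\cap H_\Lambda$ meets all three of them, so it contains two distinct indices covered by $\Delta$. These indices are joined by a path through at most two triples of $\Delta$. Hence $f$ lies on a cycle of length at most 3 in $H_\Lambda$.

So a triple $e\in H_\Lambda\setminus X$ lies in no clique of $\mathcal Q$, and (1) gives $y(e)\le w_e$. For $e\in \mathit{sup}(x)$, complementary slackness gives $y(e)\ge w_e\ge0$. Therefore Lemma 3 applies, and $w_e\le y(e)<\Lambda$ on $\mathit{sup}(x)$. $\square$

### 5.2 The total number of cuts

In this subsection and the next we take $g=3$ and $\gamma=1/6$, so that $q=12$. A triple is *used* if it lies in the support of some solution found by Algorithm 1.

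Whether $e$ is used depends on the dual solutions, which in turn depend on $w_e$. The following lemma removes this dependence.

**Lemma 5** *Let $w$ and $w'$ differ only in the cost of $e$. Suppose that $w'$ is good and $w'_e>\Lambda$. If $e$ is used in the run on $w$, then $w_e\le y(e)$ for one of the dual solutions $y$ of the run on $w'$.*

*Proof* Suppose that $w_e>y(e)$ for all of them. Consider an LP of the run on $w'$, with optimal solutions $x$ and $(y,\lambda)$. By Lemma 4 we have $x_e=0$, so $w^Tx=w'^Tx$. Also, $(y,\lambda)$ remains feasible in (1) for the costs $w$. Hence $x$ is the optimum over the same polytope for the costs $w$. Since the rule sees only the solutions, the two runs coincide by induction. Then $e$ is not used in the run on $w$, a contradiction. $\square$

Let $Z$ be the number of triangles contained in the support of at least one solution of the run. No cut is added twice, so Lemma 1 gives
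$$N\le2Z,\qquad R\le2Z+1.\tag{5}$$
We classify these triangles by their largest cost. Let $Z_1$ count those for which it is at most 1. For $t=2,4,8,\dots$, let $Z_t$ count those for which it lies in $(t/2,t]$. There are at most $n^6$ triangles, so by Lemmas 2 and 4,
$$\mathbb EZ_1\le1,\qquad \sum_{t>2\Lambda}\mathbb EZ_t=O(n^{-4}).\tag{6}$$
Further, define

- $b_v(t)$, the number of pairs of distinct intersecting triples in $H_t$ whose union contains the index $v$,
- $B_t=\sum_v b_v(t)^2$,
- $\mathcal E_L$, the event that $H_L$ contains no triangle.

Notice that $\mathcal E_0$ has probability 1.

**Lemma 6** *Let $t$ be a power of two with $2\le t\le2\Lambda$, and let $0\le L\le\Lambda$. Then $\mathbb EB_t\le Cnt^4$ and*
$$\mathbb E[Z_t\mathbf 1_{\mathcal E_L}]\le Ct^{-5}n^{-1/2}\,\mathbb E\big[\sqrt{RB_t}\,\mathbf 1_{\mathcal E_L}\big]+Cn^{-5}.$$

*Proof* Two pairs counted by $b_v(t)$ together form a connected set of $s\le4$ triples covering $v$. Such a set covers at most $2s$ other indices, so there are $O(n^{2s})$ of them. Each arises from boundedly many choices of the pairs, and lies in $H_t$ with probability $(t/n^2)^s$. Hence $\mathbb Eb_v(t)^2\le Ct^4$, which gives the first assertion.

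Let $d_e$ be the number of triangles containing $e$ whose other two triples lie in $H_t$. It does not depend on $w_e$. Charging each triangle to its most expensive triple, we get
$$Z_t\le\sum_ed_e\mathbf 1\{t/2<w_e\le t,\ e\text{ is used}\}.$$
Let $S=S(w)$ be the set of indices $v$ with $y_v\ge t/6$ in at least one dual solution of the run on $w$.

Fix $e$, and obtain $w'$ from $w$ by drawing the cost of $e$ afresh. The event $w'_e>\Lambda$ is independent of $w$ and has probability at least $1/2$. Suppose it occurs. Then $w\in\mathcal E_L$ implies $w'\in\mathcal E_L$. Moreover, if $e$ is used in the run on $w$ and $w_e>t/2$, then by Lemma 5 either $w'$ is bad or $e$ meets $S(w')$.

The vector $w'$ is distributed as $w$ and is independent of $w_e$, and $\Pr(w_e\le t)=t/n^2$. Summing over $e$ gives
$$\mathbb E[Z_t\mathbf 1_{\mathcal E_L}]\le\frac{2t}{n^2}\,\mathbb E\Big[\mathbf 1_{\mathcal E_L}\sum_ed_e\mathbf 1\{w\text{ is bad, or }e\text{ meets }S\}\Big].\tag{7}$$
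Since $\sum_ed_e\le3n^6$, bad cost vectors contribute $O(n^{-5})$ to the right-hand side.

Two triples of a triangle share exactly one index. If they are $(i',j,k)$ and $(i,j',k)$, say, then the third is $(i,j,k')$ or $(i',j',k')$ with $k'\ne k$. So a pair has at most $2n$ completions to a triangle, and at most two of these contain a given index outside the pair. Therefore
$$\sum_{e\ni v}d_e\le2n\,b_v(t)+2\sum_{v'}b_{v'}(t).$$
By the Cauchy–Schwarz inequality and $|S|\le3n$,
$$\sum_{e\text{ meets }S}d_e\le2n\sqrt{|S|B_t}+2|S|\sqrt{3nB_t}\le8n\sqrt{|S|B_t}.$$
If $w$ is good, Lemma 4 gives $|S|\le CRnt^{-12}$. Substituting in (7) completes the proof. $\square$

**Theorem 1** *There is an absolute constant $C$ such that, for every $n$ and every rule, Algorithm 1 adds at most $C$ cuts in expectation. The sizes of the supports of all its solutions sum to $O(n)$ in expectation.*

*Proof* We may assume that $n$ is large. Lemma 6 with $L=0$ and the Cauchy–Schwarz inequality give
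$$\mathbb EZ_t\le Ct^{-3}\sqrt{\mathbb ER}+Cn^{-5}\qquad(2\le t\le2\Lambda).$$
Summing over the powers of two, and using (5) and (6), we obtain
$$\mathbb EZ\le2+C\sqrt{2\,\mathbb EZ+1}.$$
As $\mathbb EZ$ is finite, it is bounded by an absolute constant. By (5), so are $\mathbb EN$ and $\mathbb ER$.

Each solution is an extreme point, so its support has size at most $3n+N$. If $w$ is good, all triangles counted by $Z$ lie in $X$, and (G1) gives $Z=O(n)$. The supports then have total size $O(nR)$. If $w$ is bad, their total size is at most $(2n^6+1)n^3$, which contributes $o(1)$ to the expectation. $\square$

Thus separation routines that take $O(T)$ steps, such as those of [6], need $O(n)$ expected steps for the entire run.

### 5.3 Clique inequalities of type I

We now show that Theorem 1 is tight. Let $x^*$ be the optimum over $P^n$, that is, the first solution of Algorithm 1.

**Lemma 7** *For large $n$, the probability that $x^*$ violates a clique inequality of type I is at least a positive constant.*

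*Proof* Choose a triangle $\Delta=\Delta(o,o')$ uniformly at random, independently of $w$. Put $U_1=U\setminus(o\cup o')$ and $U_2=U\setminus o$. For $m=1,2$ consider the LP without cuts on the triples inside $U_m$. Let $x^m$ be its optimum, $y^m$ its normalized dual solution, and $\zeta_m$ its value.

These are random instances of orders $n-2$ and $n-1$, with costs scaled by a factor between 1 and 2. So whp $y^m$ satisfies (2) on $U_m$, with a suitable constant; we then call it *tame*. A tame vector has $\sum_{v\in U_m}|y^m_v|\le Cn$ and $\max_{v\in U_m}|y^m_v|\le n$.

Let $L>2$ be a constant, to be chosen below. Extend $y^1$ by the value 0 on $o'$. Then extend both $y^1$ and $y^2$ by the value $L$ on $o$. Consider three events:

- (a) $y^1$ is tame, and $w_e\ge y^1(e)$ for all triples $e\subseteq U_2$ that meet $o'$;
- (b) $y^2$ is tame, and $y^2_v\le L-2$ for $v\in o'$;
- (c) $w_e\ge\max\{y^1(e),y^2(e)\}$ for all $e\notin\Delta$ that meet $o$, and $\Delta\subseteq H_1$.

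Suppose that all three occur. Then, for $m=1,2$, we have $y^m(e)\le w_e$ outside $\Delta$ and $y^m(e)\le3L-2$ on $\Delta$. So every $x\in P^n$ with $x(\Delta)\le1$ satisfies
$$w^Tx=\sum_vy^m_v+\sum_ex_e\big(w_e-y^m(e)\big)\ge\zeta_m+3L-(3L-2)=\zeta_m+2\qquad(m=1,2).$$
On the other hand, the vector $\frac12(\mathbf 1_\Delta+x^1+x^2)$ lies in $P^n$ and costs at most $\frac32+\frac12(\zeta_1+\zeta_2)$, which is less. Hence $x^*(\Delta)>1$.

To estimate the probabilities we use the following observation. If fixed thresholds $\tau_e$ lie in $[0,n^2/2]$, then $w_e\ge\tau_e$ holds for all $e$ with probability at least $\exp(-2\sum_e\tau_e/n^2)$.

Condition on $\Delta$ and the costs inside $U_1$, with $y^1$ tame. An index of $U_1$ lies in at most $2n$ triples meeting $o'$. So the positive parts of the thresholds in (a) sum to at most $Cn^2$. Hence (a) has probability at least a constant $p_1>0$ that does not depend on $L$.

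Given $o$, the triple $o'$ is uniform in $U_2$ and independent of $y^2$. By (2), event (b) fails with probability at most $C(L-2)^{-12}+o(1)$. Fix $L$ so that this is at most $p_1/2$ for large $n$.

Events (a) and (b) depend only on $\Delta$ and the costs inside $U_2$. Condition on these, with (a) and (b) holding. As before, the positive parts of the thresholds in (c) sum to at most $(3L+C)n^2$. So (c) has conditional probability at least $p_2n^{-6}$, for a constant $p_2>0$.

Let $Y$ be the number of triangles $\Delta\subseteq H_1$ with $x^*(\Delta)>1$. We have shown that
$$\mathbb EY\ge n^3(n-1)^3\cdot\tfrac12p_1p_2n^{-6}\ge\tfrac14p_1p_2 .$$
If the union of two triangles has $s$ triples, it covers at most $2s$ indices, because every component of its incidence graph contains a cycle. So the number of triangles in $H_1$ has a bounded second moment, and hence so has $Y$. Therefore $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ is bounded away from zero. Lemma 1(a) completes the proof. $\square$

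**Lemma 8** *For large $n$, the probability that $x^*$ satisfies all clique inequalities is at least a positive constant.*

*Proof* Use the rule that never selects anything. Then $R=1$, and $Z$ counts the triangles in $\mathit{sup}(x^*)$. Let $L\ge1$ be a constant. On $\mathcal E_L$ we have $Z_t=0$ for $t\le L$.

The indicator of $\mathcal E_L$ is increasing in $w$, and $B_t$ is decreasing. By Harris's inequality, $\mathbb E[\sqrt{B_t}\,\mathbf 1_{\mathcal E_L}]\le\Pr(\mathcal E_L)\sqrt{\mathbb EB_t}$. So Lemma 6 and (6) give
$$\mathbb E[Z\mathbf 1_{\mathcal E_L}]\le CL^{-3}\Pr(\mathcal E_L)+o(1).$$
Fix $L$ with $CL^{-3}\le1/2$. Then $\Pr(Z=0)\ge\frac12\Pr(\mathcal E_L)-o(1)$. By Harris's inequality again,
$$\Pr(\mathcal E_L)\ge(1-L^3n^{-6})^{n^6}\ge\exp(-2L^3).$$
If $Z=0$, then no clique inequality is violated, by Lemma 1(b). $\square$

**Theorem 2** *There is an absolute constant $p>0$ such that $p\le\Pr(N=0)\le1-p$ for all large $n$ and every complete rule. In particular, $\mathbb EN=\Theta(1)$ for complete rules.*

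*Proof* For a complete rule, $N=0$ exactly when $x^*$ satisfies all clique inequalities. Apply Lemmas 7 and 8, and Theorem 1. $\square$

### 5.4 Clique inequalities of type II

**Theorem 3** *Fix $\varepsilon>0$. If the rule prefers type I, then Algorithm 1 adds a clique inequality of type II with probability $O(n^{-2+\varepsilon})$.*

*Proof* Take $g=3$ and $\gamma=\min\{1/6,\varepsilon/4\}$. If $w$ is good and a clique of type II is added, then all four of its triples lie in $H_\Lambda$, by Lemmas 1(c) and 4. There are at most $n^6$ such cliques. So the probability is at most $n^6(\Lambda/n^2)^4+O(n^{-10})=O(n^{-2+\varepsilon})$. $\square$

## 6 The effect on the bound

Let $z_{LP}$ and $z_{IP}$ be the minima of $w^Tx$ over $P^n$ and $P^n_I$. For an integer $r\ge1$, let $z_r$ be the minimum over the points of $P^n$ that satisfy every inequality $a^Tx\le a_0$ valid for $P_I^n$ with $a\in\mathbb Z_+^V$ and $a_0\le r$. The final value of Algorithm 1 lies between $z_{LP}$ and $z_1$.

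### 6.1 What the cuts gain

**Lemma 9** *For fixed $r\ge1$ and $\varepsilon>0$, whp $z_r-z_{LP}\le n^\varepsilon$.*

*Proof* Take $g=2r+1$ and $\gamma=\min\{1/(2g),\varepsilon/(g+2)\}$. The triples of a cycle of length $\ell$ cover at most $2\ell$ indices, so $\mathbb E|X|=O(\Lambda^g)$. Hence whp $w$ is good and $|X|\le\Lambda^{g+1}$. Assume both.

A uniformly random assignment contains $|X|/n^2<1$ triples of $X$ on average. So the LP over $P^n$ remains feasible when the triples of $X$ are deleted. Let $x'$ be its optimum and $y$ a normalized optimal dual solution. We have $y(e)\le w_e$ for $e\notin X$, with equality on $\mathit{sup}(x')$. By Lemma 3, $y(e)<\Lambda$ for all $e$. Hence $\mathit{sup}(x')\subseteq H_\Lambda\setminus X$, and
$$w^Tx'=\sum_vy_v=\sum_ex^*_e\,y(e)\le z_{LP}+\Lambda|X|\le z_{LP}+n^\varepsilon .$$

It remains to show that $x'$ satisfies each inequality $a^Tx\le a_0$ in the definition of $z_r$. Let $F=\{e\in \mathit{sup}(x'):a_e\ge1\}$. Since $a\ge0$ and disjoint triples extend to an assignment, every set of disjoint triples satisfies the inequality. In particular, $F$ does not contain $r+1$ disjoint triples.

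Suppose that $F$ has a cycle, and take a shortest one. As $F\subseteq H_\Lambda\setminus X$, its length is at least $2r+2$. Non-consecutive triples on it are disjoint, since a common index would give a shorter cycle. Taking alternate triples yields $r+1$ disjoint ones, a contradiction.

So the incidence graph of $F$ is a forest, and its incidence matrix is totally unimodular. The restriction of $x'$ to $F$ is therefore a convex combination of sets of disjoint triples, and $a^Tx'\le a_0$. $\square$

### 6.2 The integrality gap

**Lemma 10** *Whp $z_{LP}\le3.001n$.*

*Proof* Fact 1, with $\hat x_e=n^{-2}$ and $m=3n$, gives $\mathbb Ez_{LP}\le3n$ in our scaling. It suffices to show that the variance is $o(n^2)$.

Take $g=3$ and $\gamma=1/6$. Obtain $w'$ from $w$ by drawing the cost of $e$ afresh, and let $y$ be the dual solution for $w'$. Since $y(f)\le w_f$ for $f\ne e$, and $x_e\le1$ on $P^n$,
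$$z_{LP}(w')-z_{LP}(w)\le\max\{0,\,y(e)-w_e\}.$$
The right-hand side never exceeds $n^2$. If $w'$ is good, it is at most $\Lambda\mathbf 1\{w_e\le\Lambda\}$ by Lemma 4. The Efron–Stein inequality gives
$$\operatorname{Var}z_{LP}\le n^3\big(\Lambda^3n^{-2}+n^4\cdot O(n^{-10})\big)=O(n^{3/2}).\qquad\square$$

For the integer optimum we refine the first moment bound of [11] by conditioning on the costs at each index of $I$.

**Lemma 11** *Whp $z_{IP}\ge3.002n$.*

*Proof* Let $\theta=2.7$. Define
$$W_i=\sum_{e\ni i}\exp(-w_e/\theta)\quad(i\in I),\qquad \Psi=\sum_\sigma\prod_{e\in\sigma}\exp(-w_e/\theta),$$
where $\sigma$ runs over the $(n!)^2$ assignments.

Condition, for each $i\in I$, on the unordered set of costs of the $n^2$ triples containing $i$. These costs are placed on those triples uniformly at random, independently for different $i$. So the conditional mean of $\Psi$ is $(n!)^2\prod_i(W_i/n^2)$. By Markov's inequality, whp $\Psi$ is at most $n$ times this mean. Since $\Psi\ge\exp(-z_{IP}/\theta)$, Stirling's formula shows that whp
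$$z_{IP}/\theta\ge2n-\sum_i\ln W_i-O(\ln n).\tag{8}$$

To bound the sum, we express the logarithm through exponentials. This is a standard harmonic sum computation, see [8]. For $\omega>0$, consider the Schwartz function
$$\varphi(\tau)=\exp(-\theta\exp\tau)-\exp(-\omega\exp\tau).$$
Its Fourier transform $\int\varphi(\tau)\exp(\mathrm i\xi\tau)\,d\tau$ equals $\ln(\omega/\theta)$ at $\xi=0$, and $\Gamma(\mathrm i\xi)(\theta^{-\mathrm i\xi}-\omega^{-\mathrm i\xi})$ elsewhere. Apply Poisson summation with step $\ln2$. Since $|\Gamma(\mathrm i\xi)|^2=\pi/(\xi\sinh\pi\xi)$, the nonzero frequencies contribute at most $4\sum_{l\ge1}|\Gamma(2\pi\mathrm il/\ln2)|<10^{-5}$ in absolute value. Therefore
$$\ln(\omega/\theta)\le10^{-5}+\ln2\sum_{s\in\{2^m:\,m\in\mathbb Z\}}\big(\exp(-s\theta)-\exp(-s\omega)\big).\tag{9}$$
We keep the nine terms with $-5\le m\le3$. By convexity, each other term is at most $s\exp(-s\theta)(\omega-\theta)$. Together the other terms thus contribute at most $\kappa(\omega-\theta)$, for a finite constant $\kappa$.

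Now put $\omega=W_i$ and average over $i$. The $W_i$ are independent, with mean $\theta-o(1)$ and variance at most $\theta/2$. For fixed $s>0$,
$$\mathbb E\exp(-sW_i)=\Big(1-\frac1{n^2}\int_0^{n^2}\big(1-\exp(-s\exp(-c/\theta))\big)\,dc\Big)^{n^2}\longrightarrow\exp(-\theta\operatorname{Ein}(s)),$$
where
$$\operatorname{Ein}(s)=\int_0^s\frac{1-\exp(-u)}{u}\,du=\sum_{j\ge1}\frac{(-1)^{j+1}s^j}{j\cdot j!}.$$
Put $D(s)=\exp(-\theta\operatorname{Ein}(s))-\exp(-\theta s)$. By (9) and Chebyshev's inequality, whp
$$\frac1n\sum_i\ln W_i\le\ln\theta+10^{-5}-\ln2\sum_{m=-5}^3D(2^m)+o(1).$$

| $s$ | $\operatorname{Ein}(s)$, rounded | $D(s)$ is at least |
|---|---|---|
| 1/32 | 0.031008 | 0.00060 |
| 1/16 | 0.061537 | 0.00219 |
| 1/8 | 0.121200 | 0.00735 |
| 1/4 | 0.235204 | 0.02075 |
| 1/2 | 0.443842 | 0.04244 |
| 1 | 0.796600 | 0.04918 |
| 2 | 1.319263 | 0.02386 |
| 4 | 1.967289 | 0.00491 |
| 8 | 2.656695 | 0.00076 |

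**Table 2** The nine values used in the proof of Lemma 11

The last column of Table 2 sums to more than $0.152$. We have $0.152\ln2>0.10535$ and $\ln\theta<0.99326$. So (8) gives, whp,
$$z_{IP}/n\ge2.7\,(2-0.99326-0.00001+0.10535)-o(1)>3.0026-o(1).\qquad\square$$

**Theorem 4** *Fix $r\ge1$ and $\varepsilon>0$. Whp,*
$$z_{IP}-z_{LP}\ge0.001n\qquad\text{and}\qquad\frac{z_r-z_{LP}}{z_{IP}-z_{LP}}\le n^{-1+\varepsilon}.$$
*In particular, for every rule, Algorithm 1 whp ends with a fractional solution and closes at most a fraction $n^{-1+\varepsilon}$ of the gap.*

*Proof* Combine Lemmas 10 and 11 with Lemma 9, applied with $\varepsilon/2$. The final value of Algorithm 1 is at most $z_1$, which is whp smaller than $z_{IP}$. So its final solution is not an assignment. $\square$

## 7 Conclusion

For independent continuous uniform costs, the pattern of Table 1 persists at every size. The expected number of clique cuts is bounded, cuts of type II vanish when type I is separated first, and almost all of the integrality gap remains. The last statement stays true when all valid inequalities with nonnegative integer coefficients and bounded right-hand side are added. Large instances of this kind therefore give a clique separation routine very little to find.

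Our results concern the root LP. They do not cover integer costs with many ties, or structured costs. We leave open whether the number of cuts has a limit distribution, for which a Poisson law is the natural candidate, and whether whp a single round of cuts suffices.
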